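# Architecture for communication with a fidelity criterion in unknown quantum networks with unknown sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that source-channel separation is optimal for communicating independent i.i.d. sources, classical or quantum, between pairs of users over an unknown medium with arbitrary quantum memory. It remains optimal when the statistics of the sources are unknown too. The sources are finite-dimensional and have positive rate-distortion functions. Distortion is additive and is relaxed by an arbitrarily small constant. The two ends of a flow share randomness, and also entanglement if the source is quantum. The input to the medium is unchanged, except with unknown quantum sources. There it changes by $O(n^{-1/4})$ in trace distance at block-length $n$, and we show that in general some change is necessary.

**Keywords:** source-channel separation, rate-distortion, universal coding, quantum networks

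## 1. Introduction

A layered architecture lets the parts of a system be designed in ignorance of each other. In digital communication the layers meet at a string of bits, and a separation theorem says that this interface costs nothing. Agarwal and Mitter (2010) proved such a theorem for unicast networks whose medium is unknown. In their theorem the sources and the medium are classical, and the law of every source is known exactly.

We ask whether these two restrictions are needed. We work under the following assumptions:

- The sources are i.i.d., finite-dimensional and independent of each other, and each has one destination.
- Distortion is additive, and each rate-distortion function is positive and finite at the given distortion level $D$.
- The two ends of a flow share randomness. If the source is quantum, they also share entanglement.

We prove that neither restriction is needed. Take any architecture, over any medium, and any $D'>D$. Suppose that a source is reproduced with distortion above $D$ with probability $\epsilon$. Then there is an architecture which compresses the source to bits, communicates the bits, and exceeds distortion $D'$ with probability at most $\epsilon+o(1)$. This holds for all flows at once and uniformly over all media.

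*If the sources are known* (Theorem 6), the $o(1)$ term is exponentially small and the medium sees exactly the same input as before. The classical case of this statement contains the theorem of Agarwal and Mitter.

*If the sources are unknown* (Theorem 7), one set of added encoders and decoders works for all sources and all media. For classical sources the input to the medium is again exactly preserved. For quantum sources it is preserved up to $O(n^{-1/4})$, and exact preservation is impossible in general (Theorem 8).

Section 2 reviews earlier work. Sections 3 to 6 give the model, the idea of the construction and the definitions. Section 7 proves five basic theorems, from which Section 8 derives the separation theorems. Section 9 concludes.

## 2. Previous Work

Shannon (1959) proved separation with a fidelity criterion for one known channel. Tian et al. (2014) proved it for independent sources over known memoryless networks. Agarwal and Mitter (2010), building on Agarwal, Sahai and Mitter (2006), allowed an arbitrary unknown medium. We take from them the idea of imitating the source and coding on top of the given architecture. Agarwal, Mitter and Sahai (2013, 2017) developed that theorem further, and the 2013 paper conjectures that universality extends to the source. The classical case of Theorem 7 proves a precise form of this conjecture.

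Datta, Hsieh and Wilde (2011) proved entanglement-assisted separation with distortion for one known quantum source and one known memoryless channel. We differ in allowing a network, arbitrary memory, an unknown medium and unknown sources. Our fidelity criterion is the excess-distortion criterion of Datta et al. (2013).

Codes for unknown quantum channels are given by Berta, Gharibyan and Walter (2016), Belzig (2024), Watanabe, Matsuura and Takagi (2026), and Rizzo et al. (2026). These works treat memoryless, arbitrarily varying or almost i.i.d. resources. All that we know about the medium is one excess-distortion probability.

Several of our tools are borrowed. Our decoder is a quantum form of the empirical mutual information decoder of Goppa (1975), with message-dependent offsets as in Csiszár (1980). It is a close relative of the tests of Hayashi (2009) and Watanabe et al. (2026). Permutations are used for encoding by Shor (2004), and for imitating an unknown classical source by Balado and Haughton (2014). The maximally entangled permutation registers appear in Matsumoto and Hayashi (2007) and Rizzo et al. (2026). Theorem 2 follows the method of Christandl, König and Renner (2009) and Christandl and Renner (2012).

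Theorem 5 uses the random purification channel of Tang, Wright and Zhandry (2025), in a form close to that of Girardi, Mele and Lami (2025), and the cloner of Werner (1998). Our addition is the proof that the entanglement of the source can be recovered, letter by letter, from what these operations leave behind.

## 3. Model of the given system

Finitely many users are attached to a medium through modems. At each time step, every modem and the medium apply a quantum operation to their inputs and their own memory. These operations are arbitrary and may vary with time and with the block-length $n$. Relaying, feedback and interference are allowed, and classical media are a special case.

*Notation:* Logarithms are to base 2. We write $\operatorname{dist}(\alpha,\beta)=\frac12\|\alpha-\beta\|_1$, and $F$ for the squared fidelity. For a Hermitian operator $H$, $\{H\ge t\}$ is a spectral projector. In a fixed basis, $|\Gamma\rangle=\sum_x|x\rangle|x\rangle$, and a bar denotes complex conjugation. For a vector $|\phi\rangle$ we write $\phi=|\phi\rangle\langle\phi|$.

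*Definition:* A *flow* carries a source from one user to another. A source letter is a state $\psi_\rho$ on $XA$, where $X$ and $A$ both have dimension $a$. The sender holds $A$. The system $X$ is a reference which no user holds. The receiver produces a finite-dimensional system $Y$. There are two kinds of flow.

- In a *classical* flow, $\rho$ is a probability distribution, $\psi_\rho=\sum_x\rho(x)|xx\rangle\langle xx|$, and $Y$ is classical.
- In a *quantum* flow, $\rho$ is a density matrix of any rank and $|\psi_\rho\rangle=(\sqrt\rho\otimes I)|\Gamma\rangle$.

In both cases $X$ has state $\rho$ and $A$ has state $\tau=\rho^{T}$. A source block is $\psi_\rho^{\otimes n}$.

*Note:* Any known finite-dimensional source can be put in the second form by purifying, padding and changing the basis of $A$. For an unknown source some such convention is needed, because the sender cannot observe a rotation of $X$.

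The flows to be made digital are indexed by $k=1,\dots,K$. Their sources are independent of each other, of any further traffic, and of the initial state of the modems and the medium.

## 4. Spirit of the question: High level

The given system is only known to work on inputs with the statistics of the sources. A channel encoder must therefore imitate those statistics. We give it a *cover*, which is a block of $n$ letters in the state $\tau^{\otimes n}$. The encoder correlates the cover with a register held by the receiver, without changing the state of the cover. It then permutes the letters according to the message. The receiver looks for the permutation which makes its register most clearly correlated with the output of the system.

There are two difficulties. First, low distortion must imply high empirical correlation. Classically this holds for each pair of sequences. For quantum sources the two observables do not commute, and the output of the medium need not be close to a product state. Theorems 2 and 3 deal with this.

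Second, a sender who does not know the source must obtain the cover from the source itself, and must still have a source left to compress. A classical block can be copied. Unknown noncommuting states cannot be broadcast (Barnum et al., 1996). However, the two copies have different jobs. The cover must be right as a whole block, but needs no correlation with the reference. The other copy needs that correlation, but only on a few letters at a time. Theorem 5 shows that these demands are compatible.

## 5. Behavioral view

We use the modems and the medium only through their joint input-output behavior. This is a quantum channel
$$W:\ A_1^n\cdots A_K^n\ \longrightarrow\ Y_1^n\cdots Y_K^n\,Z .$$
The system $Z$ holds everything else of interest, such as the references and reproductions of the further traffic and records of energy and bandwidth use. We place no condition on $W$.

Our encoders prepare a whole block before handing it to the modem, and our decoders act after the block has arrived. So the interconnection is causal even when the network has cycles.

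If the input state of $W$ changes by at most $\eta$ in trace distance, then so does the state of $Z$. In particular, $\eta=0$ means that the other traffic and the resource consumption are exactly as before.

## 6. Communication to within a distortion level and error

*Definition:* Each flow has a distortion observable $\Delta$ on $XY$, scaled so that $0\le\Delta\le I$. It is diagonal for a classical flow. Put $\Delta_n=\frac1n\sum_i\Delta_{X_iY_i}$. Let $\omega_k$ be the state of $X_k^nY_k^n$ when the sources are fed directly to $W$. The excess-distortion probability of the given system is
$$\epsilon_k(W)=\operatorname{Tr}\omega_k\{\Delta_{k,n}>D_k\}.$$

*Definition:* The rate-distortion function is
$$R_\rho(D)=\min\{I(X;Y)_\sigma:\ \sigma_X=\rho,\ \operatorname{Tr}\Delta\sigma\le D\},$$
with value $\infty$ if no such state $\sigma$ exists. For a classical flow this is Shannon's function, since dephasing $\sigma$ preserves the constraints and does not increase $I(X;Y)$. The function is convex and vanishes for $D\ge1$. Hence
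$$0<R_\rho(D)<\infty\ \text{ and }\ D''>D\quad\Longrightarrow\quad R_\rho(D'')<R_\rho(D).\tag{1}$$

*Definition:* In a *separation architecture*, each flow has a source code and a channel code, with separate shared resources. The source encoder turns the source into a bit string $m$. The channel encoder turns $m$ and a cover into an input for $W$. The channel decoder produces an estimate $\hat m$. The source decoder makes the reproduction from $\hat m$ and its shared resource alone.

When the source is known, the channel encoder prepares the cover itself. When it is unknown, the source encoder supplies the cover.

The channel code does not act on the reference or on the resource of the source decoder. Splitting according to whether $\hat m=m$ therefore gives
$$\Pr(\text{distortion}>D')\le \Pr(\hat m\ne m)+\Pr(\text{distortion}>D'\text{ when }m\text{ is delivered exactly}).\tag{2}$$

## 7. Basic Theorems

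We use five known facts.

**Fact 1** (Shannon, 1959; Datta, Hsieh and Wilde, 2011; Wilde et al., 2012). If $R_\rho(D)<r$ and $\gamma>0$, there is a source code of some block-length $\ell$ which uses at most $\ell r$ bits and has expected distortion at most $D+\gamma$ on $\psi_\rho^{\otimes\ell}$. It uses shared entanglement for a quantum flow, and no shared resource for a classical flow.

**Fact 2** (Schur–Weyl duality; Keyl and Werner, 2001; Christandl and Mitchison, 2006). In a suitable real orthonormal basis,
$$(\mathbb C^h)^{\otimes n}=\bigoplus_\lambda Q_\lambda\otimes P_\lambda ,$$
where $\lambda$ runs over partitions of $n$ with at most $h$ parts. Permutations act only on the $P_\lambda$, by inequivalent irreducible real orthogonal representations. An operator commuting with all $U^{\otimes n}$ is a linear combination of permutations. Moreover,

- $\sum_\lambda\dim Q_\lambda\le(n+1)^{h^2}$;
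- $\log\dim P_\lambda=nH(\lambda/n)+O(\log n)$;
- the probability of $\lambda$ in the state $\sigma^{\otimes n}$ is at most $(n+1)^{h^2}2^{-nD(\lambda/n\|\operatorname{spec}\sigma)}$.

**Fact 3** (see Harrow, 2013). The projector on the symmetric subspace of $(\mathbb C^d)^{\otimes q}$ is
$$\Pi_q=N_q\int\phi^{\otimes q}\,d\phi,\qquad N_q=\binom{q+d-1}{q},$$
where $d\phi$ is the uniform probability measure on pure states. For $q\le n$ there is a channel which maps every pure $\phi^{\otimes q}$ to a state of fidelity $N_q/N_n$ with $\phi^{\otimes n}$ (Werner, 1998).

**Fact 4** (Lieb, 1973). For every operator $O$, the map $\Lambda\mapsto\operatorname{Tr}\sqrt\Lambda\,O\sqrt\Lambda\,O^\dagger$ is concave on positive semidefinite operators.

**Fact 5** (Hayashi and Nagaoka, 2003). Let $0\le T_i\le I$ and $T=\sum_iT_i$. For $0<u\le1$,
$$I-T^{-1/2}T_iT^{-1/2}\le(1+u)(I-T_i)+\frac4u\sum_{j\ne i}T_j .$$

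*Notation and definitions:* Let $L$ act as $\log\dim P_\lambda$ on $Q_\lambda\otimes P_\lambda$. Fact 2, Pinsker's inequality and continuity of entropy show that for each $\delta>0$ there is $c>0$ such that, for large $n$ and all $\sigma$,
$$\operatorname{Tr}\sigma^{\otimes n}\{|L/n-H(\sigma)|>\delta\}\le e^{-cn}.\tag{3}$$
On $X^nY^n$ define the empirical mutual information
$$J=L_X+L_Y-L_{XY}.$$
Each $L$ is a combination of permutations of its own system and commutes with all of them. So the three terms commute, and $J$ commutes with simultaneous permutations of $X^n$ and $Y^n$. From now on $h=\dim XY$ and $g=(n+1)^{h^2}$.

The first theorem says that a random permutation destroys empirical information.

**Theorem 1.** *Let $\omega$ be any state on $X^nY^n$ and let $\pi$ be a uniformly random permutation of $X^n$. Then*
$$\mathbb E\operatorname{Tr}\pi\omega\pi^{-1}\{J\ge t\}\le g\,2^{-t}.$$

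**Proof.** Since $J$ commutes with simultaneous permutations, we may replace $\mathbb E\,\pi\omega\pi^{-1}$ by the average $\tilde\omega$ of $\omega$ over independent permutations of $X^n$ and $Y^n$. By Schur's lemma,
$$\tilde\omega=\bigoplus_{\lambda,\lambda'}\omega_{\lambda\lambda'}\otimes\frac{I_{P_\lambda}\otimes I_{P_{\lambda'}}}{\dim P_\lambda\dim P_{\lambda'}},$$
where each $\omega_{\lambda\lambda'}$ is positive with trace at most 1. Thus $\tilde\omega\le2^{-L_X-L_Y}$. Also $\{J\ge t\}\le2^{J-t}$. The expectation is therefore at most
$$2^{-t}\operatorname{Tr}2^{-L_{XY}}=2^{-t}\sum_\lambda\dim Q_\lambda\le g\,2^{-t}.\qquad\blacksquare$$

The next theorem supplies a substitute for the joint type. One probability measure controls all symmetric tests, whether or not they commute.

**Theorem 2.** *Let $\omega$ be a state on $X^nY^n$ with $\omega_{X^n}=\rho^{\otimes n}$. There is a probability measure $\mu$ on the states of $XY$ with the following properties.*

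*(a) Let $T$ be a projector commuting with simultaneous permutations, and let $S$ be a Borel set on which $\operatorname{Tr}\sigma^{\otimes n}T\le\beta$. Then*
$$\operatorname{Tr}\omega T\le1-\mu(S)+3g\sqrt\beta .$$

*(b) For $0<\delta<1$, $\ \mu\{\sigma:F(\sigma_X,\rho)\le1-\delta\}\le g(1-\delta)^n$.*

**Proof.** Averaging $\omega$ over simultaneous permutations changes neither $\operatorname{Tr}\omega T$ nor $\omega_{X^n}$. So assume that $\omega$ is invariant. Its purification $|\Omega\rangle=(\sqrt\omega\otimes I)|\Gamma\rangle^{\otimes n}$ then lies in the symmetric subspace of $(\mathbb C^{h^2})^{\otimes n}$, whose dimension is $N_n\le g$. Put
$$M_S=N_n\int_{\phi_{XY}\in S}\phi^{\otimes n}\,d\phi,\qquad\mu(S)=\langle\Omega|M_S|\Omega\rangle .$$
By Fact 3, $0\le M_S\le I$ and $|\Omega\rangle=M_S|\Omega\rangle+M_{S^c}|\Omega\rangle$. In particular $\mu$ is a probability measure.

For (a), the triangle inequality under the integral gives $\|TM_S|\Omega\rangle\|\le g\sqrt\beta$. Since $M_{S^c}^2\le M_{S^c}$, we have $\|M_{S^c}|\Omega\rangle\|^2\le1-\mu(S)$. Hence
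$$\sqrt{\operatorname{Tr}\omega T}\le g\sqrt\beta+\sqrt{1-\mu(S)} .$$
If $g\sqrt\beta\le1$, squaring gives (a). Otherwise (a) is trivial.

For (b), monotonicity of fidelity under partial trace gives $\langle\Omega|\phi^{\otimes n}|\Omega\rangle\le F(\phi_X,\rho)^n$. Integrate this over the set in question. $\blacksquare$

We use this to show that low distortion forces high empirical information.

**Theorem 3.** *Let $r<R_\rho(D)$. There is $c>0$ such that, for large $n$ and every state $\omega$ on $X^nY^n$ with $\omega_{X^n}=\rho^{\otimes n}$,*
$$\operatorname{Tr}\omega\{J<nr\}\le\operatorname{Tr}\omega\{\Delta_n>D\}+e^{-cn}.$$

**Proof.** Write $\epsilon=\operatorname{Tr}\omega\{\Delta_n>D\}$, and put
$$S_0=\{\sigma:\ F(\sigma_X,\rho)>1-\delta,\ \operatorname{Tr}\Delta\sigma\le D+\delta\}.$$
Choose $\delta\in(0,1)$ so that $I(X;Y)_\sigma\ge r+3\delta$ on $S_0$. If no such $\delta$ existed, compactness would give a state with $\sigma_X=\rho$, $\operatorname{Tr}\Delta\sigma\le D$ and $I(X;Y)_\sigma\le r$, contradicting $r<R_\rho(D)$.

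On $S_1=\{\sigma:\operatorname{Tr}\Delta\sigma>D+\delta\}$, Hoeffding's inequality gives $\operatorname{Tr}\sigma^{\otimes n}\{\Delta_n\le D\}\le e^{-2n\delta^2}$. By Theorem 2(a),
$$1-\epsilon\le1-\mu(S_1)+3ge^{-n\delta^2}.$$
Together with Theorem 2(b), this yields
$$1-\mu(S_0)\le\epsilon+3ge^{-n\delta^2}+g(1-\delta)^n .$$

Now apply (3) to the three commuting terms of $J$. For some $c'>0$ and all $\sigma\in S_0$ we get $\operatorname{Tr}\sigma^{\otimes n}\{J<nr\}\le3e^{-c'n}$. A second use of Theorem 2(a) gives
$$\operatorname{Tr}\omega\{J<nr\}\le1-\mu(S_0)+3g\sqrt{3e^{-c'n}} .$$
Since $g$ is polynomial in $n$, the theorem follows. $\blacksquare$

*Definition (the channel code):* The parameters are a finite prefix-free set $\mathcal M$ of bit strings and a margin $s>0$. The length of $m\in\mathcal M$ is $|m|$. The code does not depend on $\rho$, $\Delta$ or $W$. The receiver holds one register $X_\lambda^n$ for each of at most $g$ labels $\lambda$.

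- For a classical flow the labels are types. The users share a uniformly random sequence of each type $\lambda$, and $X_\lambda^n$ is the receiver's copy. The sender finds the type $\lambda$ of the cover and replaces the cover by the shared sequence of that type.
- For a quantum flow the labels are the partitions of Fact 2 for $A^n$. The users share the standard maximally entangled state $\Phi_\lambda$ on each $P_\lambda\otimes P_\lambda$. The receiver adjoins a fixed state on $Q_\lambda$ to form $X_\lambda^n$. The sender measures $\lambda$ on the cover, keeps the factor $Q_\lambda$, and replaces the factor $P_\lambda$ by its half of $\Phi_\lambda$.

The users also share independent uniform permutations $\pi_{\lambda,m}$. To send $m$, the sender applies $\pi_{\lambda,m}$ to the modified cover and hands it to the modem. The receiver forms the projectors
$$T_{\lambda,m}=\pi_{\lambda,m}^{-1}\{J\ge|m|+s\}\,\pi_{\lambda,m}\qquad\text{on }X_\lambda^nY^n,$$
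where the permutation acts on $X_\lambda^n$. It performs the measurement of Fact 5, completed arbitrarily, and outputs the $m$ part of the result. For a classical flow all the registers are classical, so this is an ordinary randomized decision rule.

**Theorem 4.** *Let every flow use this code. Let the pairs (message, cover) of different flows be independent; within a flow the two may be correlated in any way. Let $\kappa_j$ be the state of the cover of flow $j$, and let $\eta=\sum_j\operatorname{dist}(\kappa_j,\tau_j^{\otimes n})$. Then:*

*(a) The input to $W$ is within trace distance $\eta$ of $\bigotimes_j\tau_j^{\otimes n}$.*

*(b) For every $W$, every $t$ and every flow $k$, with $s$ and $g$ those of flow $k$,*
$$\Pr(\hat m_k\ne m_k)\le\operatorname{Tr}\omega_k\{J<t\}+\Pr(|m_k|+s>t)+5g\,2^{-s/2}+\eta .$$

**Proof.** For a cover in state $\kappa$, consider the modified cover together with the register $X_\lambda^n$ of the label that occurred. Let $\xi(\kappa)$ be their state on $X^nA^n$, averaged over $\lambda$. The map $\xi$ is a channel. Given $\lambda$, the state is invariant under simultaneous permutations. So applying $\pi$ to $A^n$ has the same effect as applying $\pi^{-1}$ to $X^n$.

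We first compare $\xi(\tau^{\otimes n})$ with $\psi_\rho^{\otimes n}$. For a classical flow they are equal. For a quantum flow, the basis in Fact 2 is real and $\sqrt\rho^{\otimes n}$ commutes with permutations, so
$$|\psi_\rho\rangle^{\otimes n}=\bigoplus_\lambda|\chi_\lambda\rangle_{Q_\lambda Q_\lambda}\otimes|\Phi_\lambda\rangle_{P_\lambda P_\lambda}$$
for some unnormalized vectors $|\chi_\lambda\rangle$. Hence $\xi(\tau^{\otimes n})$ is obtained from $\psi_\rho^{\otimes n}$ by an operation on $X^n$ alone: measure $\lambda$ and reset $Q_\lambda$.

This operation commutes with $W$. It also leaves the distribution of $J$ unchanged. Indeed, $J$ acts on $X^n$ only through permutations, so it is block diagonal in $\lambda$ and acts trivially on $Q_\lambda$.

The permutation $\pi_{\lambda,m}$ does not change the state of $A^n$. So the input to $W$ is the product of the $A^n$ marginals of the $\xi(\kappa_j)$. The $A^n$ marginal of $\xi(\tau_j^{\otimes n})$ is $\tau_j^{\otimes n}$, and (a) follows.

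For (b), drop the index $k$ and condition on the message $m$. Let $\kappa^{m}$ be the conditional state of the cover. Let $\omega(\kappa)$ be the state of $X^nY^n$ when flow $k$ feeds $\xi(\kappa)$ to $W$ and the other flows feed their actual inputs.

For the true pair $(\lambda,m)$, the permutations of the sender and the receiver cancel. Averaged over $\lambda$, its test fails with probability
$$p_m=\operatorname{Tr}\omega(\kappa^{m})\{J<|m|+s\}.$$
For any other pair $(\lambda',m')$, the state of $X_{\lambda'}^nY^n$ does not depend on $\pi_{\lambda',m'}$. By Theorem 1, its test passes with probability at most $g2^{-|m'|-s}$. By Kraft's inequality these probabilities sum to at most $g^22^{-s}$.

Take $u=g2^{-s/2}$ in Fact 5; if $u>1$ there is nothing to prove. The error probability given $m$ is at most $p_m+5u$. Averaging over $m$ and using linearity of $\omega(\cdot)$,
$$\Pr(\hat m\ne m)\le\Pr(|m|+s>t)+\operatorname{Tr}\omega(\kappa_k)\{J<t\}+5u .$$
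Replacing every $\kappa_j$ by $\tau_j^{\otimes n}$ changes the middle term by at most $\eta$. By the comparison above, that term then equals $\operatorname{Tr}\omega_k\{J<t\}$. $\blacksquare$

The last basic theorem obtains a cover from an unknown source.

**Theorem 5.** *For each kind of flow and each large $n$ there is an operation on $A^n$ which does not depend on $\rho$. Its outputs are a cover, a kept block $\tilde A^n$, and an estimate $\theta$ from a fixed set of polynomially many states. When it is applied to $\psi_\rho^{\otimes n}$:*

*(a) The state of the cover is within trace distance $2an^{-1/4}$ of $\tau^{\otimes n}$. For a classical flow it equals $\tau^{\otimes n}$.*

*(b) $\theta\to\rho$ in probability.*

*(c) Given $\theta$, any $v\le2\log n$ of the pairs $X_i\tilde A_i$ are jointly within trace distance $\zeta_n(\theta)$ of $\psi_\theta^{\otimes v}$, where $\mathbb E\,\zeta_n(\theta)\to0$.*

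**Proof.** For a classical flow, copy the block and let $\theta$ be its type. Parts (a) and (b) are clear. Given $\theta$, the letters in $v$ positions are a sample without replacement. This is within $v^2/n$ of a sample with replacement, which proves (c).

Now consider a quantum flow. Let $E$ and $E'$ be copies of $A$. Put $B=AE$, $B'=XE'$, $d=a^2$ and $q=\lceil\sqrt n\rceil$. The symbols $\Pi$ and $N$ refer to Fact 3 on copies of $B$.

*Step 1: an isometry.* Let $G=\operatorname{Tr}_{E^n}\Pi_n$. It is a combination of permutations of $A^n$ and commutes with all of them. It is positive definite, because $G=N_n\int\phi_A^{\otimes n}d\phi$ and $\phi_A$ almost surely has full rank. The sender applies
$$V:\ |w\rangle\ \longmapsto\ \Pi_n\big(G^{-1/2}|w\rangle_{A^n}\otimes|\Gamma\rangle_{EE'}^{\otimes n}\big).$$
This is an isometry, since $V^\dagger V=G^{-1/2}GG^{-1/2}=I$. The operators $\Pi_n$, $G$ and $\tau^{\otimes n}$ commute, and $|\psi_\rho\rangle=(I\otimes\sqrt\tau)|\Gamma\rangle$. So the resulting state is
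$$|\Psi\rangle=(\sqrt\Lambda\otimes I)\,|\Gamma\rangle_{BB'}^{\otimes n},\qquad\Lambda=(G^{-1}\tau^{\otimes n}\otimes I_{E^n})\,\Pi_n .\tag{4}$$
Since $\Lambda$ is supported on the symmetric subspace, $|\Psi\rangle$ is invariant under permutations of $B^n$ alone, and of $B'^n$ alone.

*Step 2: $\Lambda$ is a mixture of pure tensor powers.* Let $|\phi_U\rangle=(\sqrt\tau\otimes U)|\Gamma\rangle_{AE}$, with $U$ Haar distributed. We claim that
$$\Lambda=\int\phi_U^{\otimes n}\,dU.\tag{5}$$
Let $M$ be the same integral with $\tau$ replaced by $I$. It commutes with every $U^{\otimes n}$ on $E^n$, so $M=\sum_\pi C_\pi\otimes\pi$ for some operators $C_\pi$ on $A^n$. Also $M=M\Pi_n$ and $(I\otimes\pi)\Pi_n=(\pi^{-1}\otimes I)\Pi_n$. Hence $M=(C\otimes I)\Pi_n$ for some $C$. Tracing out $E^n$ gives $I=CG$. Conjugating $M$ by $\sqrt\tau^{\otimes n}$ now gives (5).

*Step 3: $B$ and $B'$ are aligned.* Let $O_{xy}=|x\rangle\langle y|$ act on $B_1$, where $x,y$ run over the basis of $B$. By the invariance in Step 1, then (4), and then (5) with Fact 4, for all $i$ and $j$,
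$$\langle\Psi|\Gamma_{B_iB_j'}|\Psi\rangle=\sum_{x,y}\operatorname{Tr}\sqrt\Lambda\,O_{xy}\sqrt\Lambda\,O_{xy}^\dagger\ \ge\int\sum_{x,y}|\langle\phi_U|O_{xy}|\phi_U\rangle|^2\,dU=1.\tag{6}$$

*Step 4: the measurement.* The sender measures $B_1,\dots,B_q$ with the POVM $N_q\phi^{\otimes q}d\phi$. Let $\operatorname{Swap}_i$ exchange factors $i$ and $q+1$. We have
$$\Pi_{q+1}=\frac1{q+1}\,\Pi_q\Big(I+\sum_{i\le q}\operatorname{Swap}_i\Big),\qquad\frac{N_q}{N_{q+1}}=\frac{q+1}{q+d}.$$
Use Fact 3, transpose the last factor, and identify that factor with $B_j'$. This gives
$$N_q\int\phi^{\otimes q}\otimes\bar\phi\;d\phi=\frac1{q+d}\,\Pi_q\Big(I+\sum_{i\le q}\Gamma_{B_iB_j'}\Big).$$
Let $\nu_\phi$ be the state of $B_j'$ given the outcome $\phi$. It does not depend on $j$. Taking the expectation of the last identity in $\Psi$ and using (6),
$$\mathbb E\,\langle\bar\phi|\nu_\phi|\bar\phi\rangle\ge\frac{q+1}{q+d}\ge1-\frac dq .\tag{7}$$

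*Step 5: the kept block and the estimate.* Let $\theta_0$ be the $X$ marginal of $\bar\phi$. By polar decomposition, a unitary on $E'$ takes $|\bar\phi\rangle$ to $|\psi_{\theta_0}\rangle$. The sender applies it to every $E'_j$ and calls the result $\tilde A^n$. It then rounds $\theta_0$ to a state $\theta$ with $\operatorname{dist}(\psi_\theta,\psi_{\theta_0})\le1/n$. The dimension is fixed, so a net of polynomial size suffices.

Given $\theta$, all pairs $X_j\tilde A_j$ have the same fidelity $1-e(\theta)$ with $\psi_\theta$. By (7), $\mathbb E\,e(\theta)\le d/q+1/n$. The projectors $\psi_\theta$ on different pairs commute, so any $v$ pairs have fidelity at least $1-ve(\theta)$ with $\psi_\theta^{\otimes v}$. Thus (c) holds with $\zeta_n(\theta)=\sqrt{2e(\theta)\log n}$, by Jensen's inequality.

By (5), $\phi$ is distributed as the outcome of measuring $\phi_U^{\otimes q}$ for a random $U$. In that experiment,
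$$\mathbb E\,|\langle\phi|\phi_U\rangle|^2=N_q/N_{q+1}\to1 .$$
So $\phi_A\to\tau$ and $\theta_0=\bar\phi_A\to\rho$ in probability. This proves (b).

*Step 6: the cover.* The unmeasured systems $B_{q+1},\dots,B_n$ have state $\int\phi_U^{\otimes(n-q)}dU$. The sender clones them to $n$ systems by Fact 3 and discards $E^n$. What remains is the cover. For each $U$, the fidelity of the cloner is
$$\frac{N_{n-q}}{N_n}=\prod_{i=1}^{d-1}\frac{n-q+i}{n+i}\ge1-\frac{dq}n .$$
Every $\phi_U$ has marginal $\tau$ on $A$. So the cover is within $\sqrt{dq/n}\le2an^{-1/4}$ of $\tau^{\otimes n}$, which proves (a). $\blacksquare$

## 8. Application to Information Theory: Separation for rate-distortion in networks

Fix levels $D_k'>D_k$. In Theorems 6 and 7 the given modems are kept and the codes are added on top. A classical flow uses only common randomness. A quantum flow also uses entanglement between its two ends.

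### 8.1 Known sources

**Theorem 6.** *Let $0<R_{\rho_k}(D_k)<\infty$ for every $k$. There are $c>0$ and separation architectures with fixed-length messages, not depending on $W$, such that for large $n$, every $W$ and every $k$:*

1. *For every choice of messages, the input to $W$ and the state of $Z$ are exactly as in the given system.*
2. *For every choice of messages, $\Pr(\hat m_k\ne m_k)\le\epsilon_k(W)+e^{-cn}$.*
3. *The distortion of flow $k$ exceeds $D_k'$ with probability at most $\epsilon_k(W)+e^{-cn}$.*

**Proof.** Fix a flow and drop its index. Put $\gamma=(D'-D)/3$. By (1), we can choose $r_0$ and $r$ with
$$R_\rho(D+\gamma/2)<r_0<r<R_\rho(D).$$
Fact 1 gives a code $\mathcal C^*$, of some block-length $\ell$, with rate at most $r_0$ and expected distortion at most $D+\gamma$.

Apply $\mathcal C^*$ independently to $\lfloor n/\ell\rfloor$ sub-blocks, and reproduce the leftover letters by a fixed state. The message has a fixed length, at most $nr_0$. If it is delivered exactly, the sub-block distortions are i.i.d. in $[0,1]$ with mean at most $D+\gamma$. By Hoeffding's inequality, the level $D'$ is then exceeded with exponentially small probability.

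Use the channel code with a freshly prepared cover $\tau^{\otimes n}$ and margin $s=n(r-r_0)$. Theorem 4 applies to any fixed messages, with $\eta=0$. Part (a) gives item 1. Part (b) with $t=nr$, together with Theorem 3, gives item 2. Item 3 follows from (2), after decreasing $c$. $\blacksquare$

*Note:* The hypothesis $R(D')<R(D)$ of Agarwal and Mitter implies $R(D)>0$. Finiteness is automatic when $\epsilon_k\to0$: if $R(D)=\infty$, then Theorem 3 with $r>\log h$ forces $\epsilon_k\to1$. So their network theorem is the classical case of Theorem 6.

*Note:* Common randomness cannot replace entanglement for quantum flows. Take $\rho=I/a$ and $\Delta=I-\psi_\rho$. A noiseless medium gives distortion 0. Bits and common randomness leave each $X_iY_i$ separable, so they give expected distortion at least $1-1/a$.

### 8.2 Unknown sources

**Theorem 7.** *There are separation architectures in which the codes of flow $k$ depend only on $n$, the kind of the flow, and $(\Delta_k,D_k,D_k')$, with the following property. For all sources with $0<R_{\rho_k}(D_k)<\infty$ for every $k$, there is a sequence $\delta_n\to0$ such that for large $n$, every $W$ and every $k$:*

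1. *The input to $W$ and the state of $Z$ are within trace distance $2n^{-1/4}\sum_{j\ \mathrm{quantum}}a_j$ of those in the given system. In particular, they are unchanged if all $K$ flows are classical.*
2. *Averaged over the messages produced by the source encoders, $\Pr(\hat m_k\ne m_k)\le\epsilon_k(W)+\delta_n$.*
3. *The distortion of flow $k$ exceeds $D_k'$ with probability at most $\epsilon_k(W)+\delta_n$.*

**Proof.** Fix a flow and put $\gamma=(D'-D)/3$. For each possible estimate $\theta$, consider the source codes of block-length at most $\log n$ whose expected distortion on the source $\psi_\theta$ is at most $D+2\gamma$. Let $\mathcal C_\theta$ be one of least rate. The possible rates form a discrete set, so the minimum is attained. If there is no such code, let $\mathcal C_\theta$ send nothing. The users share the resources for all these codes.

The source encoder first applies Theorem 5 and passes the cover to the channel encoder. It then applies $\mathcal C_\theta$ to consecutive sub-blocks of $\tilde A^n$. Leftover letters are reproduced by a fixed state. The message is a fixed-length name for $\theta$, of $O(\log n)$ bits, followed by the outputs of $\mathcal C_\theta$. These messages form a prefix-free set. The channel code uses $s=\sqrt n$. Nothing in this construction depends on $\rho$ or $W$.

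Item 1 follows from Theorems 4(a) and 5(a).

For item 2, take $r_0$, $r$ and $\mathcal C^*$ for the true $\rho$ as in the proof of Theorem 6. They are used only in the analysis. By continuity, $\mathcal C^*$ has expected distortion at most $D+2\gamma$ on $\psi_\theta$ for all $\theta$ in a neighborhood $\mathcal N$ of $\rho$.

For large $n$ and $\theta\in\mathcal N$, the code $\mathcal C^*$ is therefore a candidate for $\mathcal C_\theta$. Hence
$$|m|+s\le nr_0+O(\log n)+\sqrt n\le nr .$$
By Theorem 5(b), $\Pr(\theta\in\mathcal N)\to1$. Theorem 4(b) with $t=nr$ and Theorem 3 give
$$\Pr(\hat m\ne m)\le\epsilon(W)+e^{-cn}+\Pr(\theta\notin\mathcal N)+5g\,2^{-\sqrt n/2}+O(n^{-1/4}).$$
The terms after the first tend to zero and do not depend on $W$.

For item 3, suppose that $m$ is delivered exactly, and condition on $\theta\in\mathcal N$. Let $z_1,\dots,z_b\in[0,1]$ be the measured distortions of the sub-blocks, where $b\ge\lfloor n/\log n\rfloor$. Let $z\le D+2\gamma$ be the expected distortion of $\mathcal C_\theta$ on $\psi_\theta$.

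By Theorem 5(c), for $i\ne j$ the law of $(z_i,z_j)$ is within total variation $\zeta_n(\theta)$ of the law of two independent variables with mean $z$. Therefore
$$\mathbb E\Big[\Big(\frac1b\sum_iz_i-z\Big)^2\ \Big|\ \theta\Big]\le\frac1b+2\zeta_n(\theta).$$
The leftover letters add at most $(\log n)/n$ to the distortion. Since $D'\ge z+\gamma$ and $\mathbb E\,\zeta_n\to0$, Chebyshev's inequality shows that $D'$ is exceeded with probability tending to zero. Item 3 now follows from item 2 and (2). $\blacksquare$

For quantum flows, item 1 cannot be made exact. The reason is an instance of the principle of Koashi and Imoto (2002), and we give a direct proof.

**Theorem 8.** *Consider any encoder for a quantum flow which does not depend on $\rho$ and which produces a message and a modem input. Suppose that the modem input has state exactly $\tau^{\otimes n}$ for every $\rho$. Then, for $\rho=I/a$, every reproduction made from the message and previously shared systems has expected distortion at least*
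$$\min_\sigma\operatorname{Tr}\Delta\,(I/a\otimes\sigma),$$
*which is the distortion attainable with no communication.*

**Proof.** Let $\mathcal E$ be the channel from the source block to the modem input, with Kraus operators $O_i$. The expression $\mathcal E(M^{\otimes n})-M^{\otimes n}$ is polynomial in the entries of $M$. It vanishes for all positive $M$, so it vanishes identically. Thus $\mathcal E(V)=V$ for every $V=U^{\otimes n}$ with $U$ unitary, and
$$\sum_i\|VO_i-O_iV\|_2^2=2a^n-2\operatorname{Re}\operatorname{Tr}V^\dagger\mathcal E(V)=0 .$$
So $V$ commutes with each $O_i$. The complementary channel $\kappa\mapsto(\operatorname{Tr}O_i\kappa O_j^\dagger)_{ij}$ is therefore unchanged if $\kappa$ is replaced by $V\kappa V^\dagger$.

The reproduction is obtained by processing the output of the complementary channel, so it has the same invariance. For $\rho=I/a$, applying $V$ to $A^n$ is the same as applying $V^T$ to $X^n$. Hence the final state of $X^nY^n$ is invariant under every $U^{\otimes n}$ on $X^n$. Averaging over $U$ shows that each pair $X_iY_i$ has a state of the form $I/a\otimes\sigma_i$. $\blacksquare$

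With $\Delta=I-\psi_{I/a}$ this lower bound is $1-1/a^2$, although a noiseless medium gives distortion 0.

## 9. Discussion and Conclusion

Under the three assumptions of Section 1, bits are a sufficient interface between sources and a network. This is so whether the sources and the medium are classical or quantum, and whether or not their statistics are known.

As an example, consider a network of quantum repeaters with drifting, correlated noise. Suppose that some protocol, whose details we do not know, delivers independent streams of qubits within given distortion levels. Then each pair of end users who share entanglement can convert its stream to a digital one. They need no model of the noise or of the stream. The effect on the other users vanishes with the block-length.

We have kept the slack $D'>D$, and we have not tried to economize on delay, computation or shared resources. The sequence $\delta_n$ in Theorem 7 is uniform over media but depends on the sources. For unknown quantum sources, Theorems 7 and 8 show that the disturbance of the medium can vanish asymptotically but cannot in general be zero. Its optimal rate of decay remains open.
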